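# The round complexity of nonsmooth composite optimization with blocks of fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a known convex function with bounded domain plus a sum of $m$ unknown Lipschitz convex functions, each of its own block of $d$ variables. Each summand is held by an agent, and the agents report in parallel rounds. Randomization and unlimited computation are allowed. For every fixed $d\ge3$, we determine the exponent of the number of rounds needed to reach an accuracy $\epsilon\le1/m$ with $\log(1/\epsilon)=m^{o(1)}$. If each agent sends $m^{o(1)}$ bits of its choice per round, the answer is $m^{1/2-1/d+o(1)}$, below the $\sqrt m$ of interior-point methods. We also determine the whole trade-off between rounds and bandwidth, and between rounds and subgradient evaluations per block. For $d\le2$, polylogarithmically many subgradients suffice.

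**Keywords** Nonsmooth optimization · Composite convex optimization · Decomposition · Dual averaging · Communication complexity

## 1 Introduction

We study the composite problem

$$\min_{x=(x_1,\dots,x_m)}\Big\{F(x):=f(x)+h(x)\Big\},\qquad f(x)=\sum_{j=1}^m f_j(x_j).\tag{1.1}$$

Each $f_j:\mathbb R^d\to\mathbb R$ is an unknown 1-Lipschitz convex function with $f_j(0)=0$. The function $h$ is known, proper, closed and convex. Its domain lies in $\mathbb B^m$, where $\mathbb B$ is the unit ball of $\mathbb R^d$, and it may couple the blocks in any way. Resource allocation and sums of functions of a few shared variables are standard examples.

Nesterov's dual averaging [9] and Xiao's regularized version [16] solve such problems at a sublinear rate. Liu, Han and Xia [8] proposed the more general scheme

$$x^{k+1}=\arg\min_x\Big\{\sum_{i=0}^k\langle g^i,x\rangle+(k+1)h(x)+\beta_{k+1}r_k(x)\Big\},\qquad g^i\in\partial f(x^i),\tag{1.2}$$

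in which $r_k$ may vary with $k$ and be indefinite. For one choice of $r_k$ they proved convergence to a neighborhood of the optimal value. Their elastic net experiment reverses the customary splitting: the separable term is accessed through subgradients, and the coupling term is kept exactly. An iteration then consists of one short message from each block, followed by a subproblem that knows $h$. We ask how few iterations are possible when both the subproblem and the messages may be designed freely.

The closest earlier result is due to Dong, Jiang, Lee, Padmanabhan and Ye [4]. For linearly coupled blocks of fixed dimension, they reach high accuracy with $\widetilde O(m)$ sequential block evaluations. Ghadiri et al. [7] study the total communication for the same problem. Interior-point methods [10] use $\widetilde O(\sqrt m)$ iterations, and [13] develops a practical bundle method for this access model. The communication complexity of convex optimization goes back to [15], and trade-offs between rounds and bits for discrete allocation appear in [1]. The lower bounds on rounds in [2, 3] use unknown functions of many variables and do not apply to fixed $d$.

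Our results are as follows. Fix $d\ge3$ and $0\le\beta\le(d-2)/4$, and let $\epsilon\le1/m$ with $\log(1/\epsilon)=m^{o(1)}$. For randomized methods with unlimited computation, in the worst case over $h$ and $f$:

| Resource available to each block | Optimal number of rounds |
|---|---|
| $m^{\beta+o(1)}$ bits per round | $m^{\frac12-\frac{1+2\beta}{d}+o(1)}$ |
| $m^{\beta+o(1)}$ bits in total | $m^{\frac12-\frac{2\beta}{d-2}+o(1)}$ |
| $m^{\beta+o(1)}$ subgradient evaluations in total | $m^{\frac12-\frac{2\beta}{d-2}+o(1)}$ |

The upper bounds depend polylogarithmically on $1/\epsilon$, and all their messages are cutting planes. The lower bounds hold for arbitrary messages, even when $h$ is $\frac12|x|^2$ plus the indicator of a polytope. In particular, they apply to every choice of $r_k$ in (1.2). For $d\le2$, polylogarithmically many subgradients of $f$ suffice.

These results count information, and we do not claim polynomial running time. In the first row an agent chooses which cut to send. In the third row it may evaluate several points in one round. For $d\ge3$ and exactly one prescribed evaluation per block and round, we prove only the lower bound.

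Section 1.1 fixes the model. Section 2 constructs the algorithm and Sect. 3 analyzes it. Section 4 proves the lower bounds, and Sect. 5 concludes.

### 1.1 Notations and preliminaries

We write $|\cdot|$ for the Euclidean norm and $t_\pm=\max\{\pm t,0\}$. Throughout, $0<\epsilon\le1$. The letter $C$ denotes constants that depend only on $d$, and $\widetilde O$ hides a factor $C\log^C(2m/\epsilon)$.

**Definition 1.1** In a *protocol*, agent $j$ knows $f_j$ and $h$, and all random bits are public. In each round the agents simultaneously publish bit strings, whose lengths are determined by the earlier history. The output $\hat x$ is a function of the history. The protocol has *accuracy* $\epsilon$ if, for every $f$, we have $F(\hat x)\le\min F+\epsilon$ with probability at least $2/3$. In a *subgradient protocol*, an agent only reports values and subgradients, possibly rounded, at a list of points determined by the earlier history. The choice of subgradients is part of the instance.

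We use two classical facts. *Auerbach's lemma* says that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. *Grünbaum's inequality* says that a closed halfspace containing the centroid of a convex body contains at least $1/e$ of its volume.

In Sects. 2 and 3 we take $d\ge2$, adding a dummy variable if $d=1$. Fix $\delta\in[m^{-1/2},1]$ and put

$$\tau=c_0(\epsilon/m)^4,\quad\Lambda=\lceil\log_2(1/\tau)\rceil,\quad\eta=\Lambda^{-5},\quad\rho=\frac1{100\Lambda},\quad L=\lceil\Lambda^3\delta\sqrt m\rceil.$$

The small constant $c_0=c_0(d)$ is chosen last, and the constants $C$ in our estimates do not depend on it. We may therefore assume that $\Lambda$ is large and $\tau\le\eta$.

Fix a set $\mathcal L$ of $2^{O(\Lambda)}$ affine functions with slopes in $\mathbb B$, called *cuts*, with the following property. Every affine $\ell$ with slope in $\mathbb B$ and $|\ell|\le3$ on $\mathbb B$ has a rounding $\tilde\ell\in\mathcal L$ with $\ell-\eta\tau/100\le\tilde\ell\le\ell$ on $\mathbb B$. To *evaluate* at $u\in\mathbb B$, an agent reports the rounded tangent at the nearest point of a fixed finite $(\eta\tau/100)$-net of $\mathbb B$. This cut is a minorant on $\mathbb B$, and its error at $u$ is less than $\eta\tau$.

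## 2 A new decomposition algorithm

We design the algorithm for a known distribution of instances. The minimax principle [17] will remove this assumption.

### 2.1 Refining a block

The first lemma adapts Dudley's approximation of convex bodies [5]. Allowing a small relative error in two directions lowers the exponent from $d/2$ to $(d-2)/2$.

**Lemma 2.1** *Let $\bar\ell$ be affine with $|\bar\ell|\le3$ on $\mathbb B$, and let $\xi:\mathbb R^d\to\mathbb R^d$ be an invertible affine map. There is a procedure with $\widetilde O(\delta^{-(d-2)/2})$ evaluations in $O(\Lambda^2)$ rounds that has the following property.*

*Suppose that two block functions $\phi,\phi'$ give the same answers. Let $x\in\mathbb B$ satisfy $\|\xi(x)\|_\infty\le1$, and let $\ell=\bar\ell+\langle z,\xi(\cdot)\rangle+q$ be a minorant of $\phi'$ on $\mathbb B$. Then, with $p=\phi(x)-\bar\ell(x)$,*

$$\ell(x)-\phi(x)\le C\eta\,(\delta|z|+|p|+|q|+\tau).\tag{2.1}$$

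*Proof* For a compact convex $Z\subset\mathbb B$, we can compute with $O(\Lambda)$ evaluations a number $v(Z)$ within $\eta\tau$ of $\min_Z(\phi-\bar\ell)$. Indeed, run the center of gravity method in the affine hull of $Z$ and take the least reported value. Every discarded point has value at least $v(Z)$. By Grünbaum's inequality, within $O(\Lambda)$ steps some point of $u^*+(\eta\tau/8)(Z-u^*)$ is discarded, where $u^*$ is a minimizer. Put $v(\emptyset)=\infty$ and $\delta'=\eta\delta$.

First compute $v$ on $\mathbb B\cap\{\|\xi\|_\infty\le\delta'\}$. If $x$ lies in this set, then the set contains a point $u$ with $\langle z,\xi(u)\rangle+q\le\phi'(u)-\bar\ell(u)\le p+2\eta\tau$, and (2.1) follows.

For the other points we use three finite families:

- the slabs $\varrho\le\pm\xi_i\le(1+\eta)\varrho$, where $\varrho=\delta'(1+\eta)^k\le1$ and $k\ge0$;
- $O(\Lambda/\eta)$ levels $s$, such that each $p\in[-4,4]$ has a level with $\eta\tau\le s-p\le C\eta(|p|+\tau)$;
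- a grid of mesh at most $\sqrt{\delta'}$ on the boundary of $[-2,2]^{d-1}$, with $O(\delta'^{-(d-2)/2})$ points $\nu$.

By symmetry, consider a slab on which $\xi_1>0$. Write $\hat u=(\xi_2(u),\dots,\xi_d(u))/\xi_1(u)$. Let $Z(\nu,\lambda)$ be the convex set of points $u\in\mathbb B$ in the slab with $|\hat u-\nu|\le\lambda$. For all slabs, levels and grid points in parallel, bisect over the multiples of $\delta'$ in $[-\delta',4d]$ to find $\lambda$ with

$$v(Z(\nu,\lambda))\le s<v(Z(\nu,\lambda-\delta')).$$

Abandon a search if the left inequality fails at the largest $\lambda$. The cost is as stated.

Now suppose that $\xi_1(x)=\|\xi(x)\|_\infty\ge\delta'$. Take the slab containing $x$ and the level belonging to $p$. Every $Z$ containing $x$ has $v(Z)\le s$. Hence each $\nu$ has a point $u_\nu\in\mathbb B$ in the slab with

$$|\hat u_\nu-\nu|\le|\hat x-\nu|+\delta',\qquad\langle z,\xi(u_\nu)\rangle\le e:=s+\eta\tau-q.$$

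Write $z=(z_1,|z'|n)$ with $|n|=1$. The ray from $\hat x$ in direction $n$ meets the boundary of the cube at $\nu_0=\hat x+tn$, where $t\ge1$. Write $\nu_0=\sum\alpha_\nu\nu$ as a convex combination of grid points with $|\nu-\nu_0|^2\le d\delta'$. Then

$$t+\sum\alpha_\nu\langle n,\hat x-\hat u_\nu\rangle\le\sum\alpha_\nu|\nu-\hat u_\nu|\le\sqrt{t^2+d\delta'}+\delta'\le t+d\delta'.$$

So some $\nu$ satisfies $\langle n,\hat x-\hat u_\nu\rangle\le d\delta'$. For this $\nu$,

$$\langle z,\xi(x)\rangle\le\frac{\xi_1(x)}{\xi_1(u_\nu)}\,e+d\delta'|z|\le e+\eta|e|+d\delta'|z|.$$

Adding $q-p$ gives (2.1). □

Let $\Omega$ be a finite set of instances and put $\sigma=\epsilon/(2m)$. For $a\in\Omega$, let $x^a$ minimize $f^a+h+\frac\sigma2|\cdot|^2$. Choose $y^a\in\partial f^a(x^a)$ with $-y^a\in\partial h(x^a)+\sigma x^a$. Define

$$\ell_j^b(u)=f_j^b(x_j^b)+\langle y_j^b,u-x_j^b\rangle,\qquad G_j(a,b)=f_j^a(x_j^a)-\ell_j^b(x_j^a),$$

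$$S(a,b)=\sum_j\big(|G_j(a,b)|+|G_j(b,a)|\big).$$

We have $|G_j|\le4$. By strong monotonicity,

$$\sum_j\big(G_j(a,b)+G_j(b,a)\big)=\langle y^a-y^b,x^a-x^b\rangle\le-\sigma|x^a-x^b|^2.$$

Therefore

$$\sigma|x^a-x^b|^2\le S(a,b)\le2\sum_j\big(G_j(a,b)_-+G_j(b,a)_-\big).\tag{2.2}$$

A negative $G_j(a,b)$ means that $a$ and $b$ disagree about block $j$. The algorithm reduces these disagreements.

Under a distribution $\pi$ on $\Omega$, the instances $a$ and $b$ are always drawn independently, and $\mathbb E_a$ averages over $a$ only. For $\Theta\in(0,\infty]$, let $\psi(t)=t^2$ on $[0,\Theta]$ and $\psi(t)=2\Theta t-\Theta^2$ for $t>\Theta$. This function is convex and superadditive, and $\psi(ct)\le c^2\psi(t)$ for $c\ge1$.

**Lemma 2.2** (Refinement) *Fix $\pi$ and a block, omit its index, and put $\mu=\mathbb E|G|+\tau$. There are a procedure with $\widetilde O(\delta^{-(d-2)/2})$ evaluations in $O(\Lambda^2)$ rounds, at most $2\Lambda$ events $A_c$, and functions $V_c,r\ge0$ with the following properties. Put $D(a,b)=\sum_c1_{A_c}(a)V_c(b)$.*

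1. *If $a,b\in\operatorname{supp}\pi$ give the same answers, then $G(a,b)_-\le\eta\,(\delta D(a,b)+r(a)+r(b))$.*
2. *$\mathbb Er\le C\mu$, and $\pi(A_c)\,\mathbb EV_c\le C\mu$ for each $c$.*
3. *For each $\Theta$ there is $w\ge0$ with $\mathbb Ew\le C\Lambda\sqrt{\mathbb E\psi(|G|)}$ and $D(a,b)\le w(a)+w(b)+w(a)w(b)/\Theta$ on the support.*

*Proof* Let $\bar x,\bar y,\bar\ell$ be the means of $x^a,y^a,\ell^a$. Put

$$p(a)=f^a(x^a)-\bar\ell(x^a),\quad q(b)=\ell^b(\bar x)-\bar\ell(\bar x),\quad H(a,b)=\langle y^b-\bar y,x^a-\bar x\rangle.$$

Then $p=\mathbb E_bG$, $q=\mathbb EG-\mathbb E_aG$ and $H=p-q-G$. Jensen's inequality gives

$$\mathbb E(|p|+|q|)\le3\mu,\qquad\mathbb E|H|\le4\mu,\qquad\mathbb E\psi(|H|)\le16\,\mathbb E\psi(|G|).$$

Start with $A_1=\operatorname{supp}\pi$. Given a nonempty $A_c$, take an Auerbach basis $e_1,\dots,e_d$ for the norm

$$\|z\|_c=\mathbb E\big[\,|\langle z,x^a-\bar x\rangle|\;\big|\;A_c\big]+\tau|z|.$$

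Set $\xi_i(u)=\langle e_i,u-\bar x\rangle/(2d)$ and $A_{c+1}=\{a\in A_c:\|\xi(x^a)\|_\infty>1\}$. By Markov's inequality, $\pi(A_{c+1})\le\pi(A_c)/2$.

Run Lemma 2.1 in parallel for $c\le2\Lambda$. In the $c$-th coordinates, the slope of $\ell^b-\bar\ell$ has norm at most $C\|y^b-\bar y\|_c$. Properties 1 and 2 therefore hold with

$$V_c(b)=C\,\mathbb E_a\big[|H(a,b)|\;\big|\;A_c\big],\qquad r=C(|p|+|q|+\tau)+4\eta^{-1}1_{A_{2\Lambda+1}}.$$

For property 3, let $\nu^2=\mathbb E\psi(|G|)$. If $\nu=0$, take $w=0$. Otherwise put

$$w=\sum_c\Big(\frac{\nu}{\pi(A_c)}1_{A_c}+\frac{\pi(A_c)}{\nu}\psi(V_c)\Big).$$

By Jensen's inequality, $\pi(A_c)\mathbb E\psi(V_c)\le C\nu^2$, so $\mathbb Ew\le C\Lambda\nu$. By the arithmetic–geometric mean inequality, the terms of $D$ with $V_c(b)\le\Theta$ sum to at most $w(a)+w(b)$. The other terms have $V_c\le\psi(V_c)/\Theta$ and sum to at most $w(a)w(b)/\Theta$. □

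### 2.2 Choosing one cut per round

Write $\pi_t$ for the posterior given the whole public history at step $t$, and $\mathbb E_t$ for expectation under $\pi_t$ or $\pi_t\otimes\pi_t$. Put $\mu_{t,j}=\mathbb E_t|G_j|+\tau\in[\tau,5]$.

**Lemma 2.3** *Agent $j$ has a rule for sending one cut per round such that, whatever the other agents send, with probability at least $1-\tau$,*

$$\sum_{t=0}^{L-1}\theta_{t,j}\le C\Lambda^2,\qquad\text{where }\ \theta_{t,j}=\frac{\mathbb E_t(-G_j-\tau)_+}{\mu_{t,j}}.\tag{2.3}$$

*Proof* Omit $j$. The rule works in epochs. We describe an epoch that starts at time $0$, and truncate all stopping times at the horizon.

The functions $G(\cdot,b)$ span a subspace of $L^1(\pi_0)$ of dimension at most $d+2$. Take an Auerbach basis $(e_i)$ of it, and let $U=1+\sum|e_i|$ and $V(b)=\mathbb E_a|G(a,b)|+\tau$. After rescaling,

$$|G(a,b)|+\tau\le U(a)V(b),\qquad\mathbb E_0U=1,\qquad\mathbb E_0V\le(d+3)\mu_0.$$

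The martingales $U_t=\mathbb E_tU$ and $V_t=\mathbb E_tV$ satisfy $\mu_t\le U_tV_t$.

Partition $\mathbb B\times[-1,1]$ into $2^{O(\Lambda)}$ cells of diameter at most $\tau/4$. Let $\chi(a)$ be the cell containing $(x^a,f^a(x^a))$. A cut $\ell$ *excludes* a cell if $\ell(u)>s$ for every $(u,s)$ in it. At step $t$, the agent sends a cut that maximizes

$$\mathbb E_t\big[U\,1\{\ell\text{ excludes }\chi\}\big]$$

among the cuts lying below its function on $\mathbb B$. The maximum $\kappa_{t+1}$ is determined by the history and the message.

If $G(a,b)<-\tau$, then the rounding of $\ell^b$ excludes $\chi(a)$. This cut is available when the instance is $b$. Consequently

$$\theta_t\mu_t\le\mathbb E_t[V\kappa_{t+1}]=\mathbb E_t[V_{t+1}\kappa_{t+1}].\tag{2.4}$$

The true cell is never excluded. Under the probability measure $U\pi_0$, the message therefore removes cells of posterior mass $\kappa_{t+1}/U_t$. The relative entropy of the new posterior of $\chi$ with respect to the old one is at least this mass. By the chain rule for mutual information,

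$$\sum_t\mathbb E_0\big[U_{t+1}\kappa_{t+1}/U_t\big]\le C\Lambda.\tag{2.5}$$

Let $K$ be a large constant. Let $T$ be the first time at which $U_t>K$, $V_t>KV_0$ or $\mu_t<\mu_0/K$. If $t+1<T$, then $U_{t+1}\ge1/((d+3)K^2)$, and hence

$$V_{t+1}\le(d+3)K^4V_0\,U_{t+1}/U_t.$$

The last step contributes $\mathbb E_0[V_T\kappa_T]\le KV_0$. Thus (2.4) and (2.5) give $\mathbb E_0\sum_{t<T}\theta_t\le C_1\Lambda$, where $C_1=C_1(d,K)$.

End the epoch at $T'$, the earlier of $T$ and the first time $t$ with $\sum_{s<t}\theta_s>KC_1\Lambda$. Each epoch then contributes $O(\Lambda)$ to (2.3). By Doob's and Markov's inequalities, the probability that it ends before the horizon with $\mu_{T'}\ge\mu_0/K$ is at most $3/K$. Also $\mathbb E_0\sqrt{\mu_{T'}}\le\sqrt{U_0V_0}$. For large $K$, the Cauchy–Schwarz inequality gives

$$\mathbb E_0\big[\mu_{T'}^{1/4};\,T'<L\big]\le\big(K^{-1/4}+(3/K)^{1/2}(d+3)^{1/4}\big)\mu_0^{1/4}\le\tfrac12\mu_0^{1/4}.$$

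So the probability that $2\Lambda$ epochs end before the horizon is at most $2^{-2\Lambda}(5/\tau)^{1/4}\le\tau$. □

### 2.3 The algorithm

There are two variants. Variant C uses cuts chosen by the agents, and variant S is a subgradient protocol. They maintain the invariants

$$\text{C:}\quad\mathbb ES^2\le\Delta^2,\qquad\qquad\text{S:}\quad\mathbb E(S-\Delta)_+\le\delta\Delta.\tag{2.6}$$

In variant S, block $j$ is *stale* at step $t$ if the functions $D,r$ of its latest refinement satisfy

$$\mathbb E_tD+\mathbb E_tr>\Lambda^3\mu_{t,j}.$$

---

**Algorithm 1: Decomposition by posterior refinement**

**Initialization:** A distribution $\pi$ on $\Omega$, and $\Delta=8m$.

1. If $\Delta<100m\tau$, output $\bar x=\mathbb Ex^a$.
2. Refine every block for $\pi$, and let $\pi_0$ be the posterior. Draw $t^*$ uniformly from $\{0,\dots,L-1\}$.
3. For $t=0,\dots,t^*-1$, do the following and let $\pi_{t+1}$ be the posterior.
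   - Variant C: every agent sends the cut of Lemma 2.3.
   - Variant S: refine every stale block for $\pi_t$.
4. Find $\Omega'$ with $\pi_{t^*}(\Omega')\ge1-2\rho$ such that $\pi_{t^*}(\cdot\mid\Omega')$ satisfies (2.6) with $\Delta/2$. Replace $\pi$ by this distribution, halve $\Delta$, and return to step 1.

---

One pass through steps 2–4 is a *phase*. The algorithm stops with an arbitrary feasible output if the history is impossible under $\pi$, if step 4 fails, or if step 3 would refine some block more than $2\Lambda$ times in one phase.

## 3 Convergence analysis

Fix a phase that starts with (2.6), and imagine step 3 continued to the horizon. In variant S, let $\theta_{t,j}$ be the indicator that block $j$ is stale at step $t$. In variant C, keep the definition (2.3). In both cases $0\le\theta_{t,j}\le1$.

**Lemma 3.1** *In variant S, each block satisfies $\sum_t\theta_{t,j}\le2\Lambda$ with probability at least $1-\tau$.*

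*Proof* Suppose that the block is refined when its parameter is $\mu$, and is next stale at time $T$. Then

$$\Lambda^{3/2}\sqrt{\mu_{T,j}}\le\sum_c\sqrt{\pi_T(A_c)\,\mathbb E_TV_c}+\sqrt{\mathbb E_Tr}.$$

Condition on the history before the refinement. Optional stopping, the Cauchy–Schwarz inequality and Lemma 2.2(2) give

$$\mathbb E\big[\sqrt{\mu_{T,j}};\,T<L\big]\le C\Lambda^{-1/2}\sqrt\mu\le\tfrac12\sqrt\mu.$$

The probability of $2\Lambda$ stale steps is thus at most $2^{-2\Lambda}\sqrt{5/\tau}\le\tau$. □

Let $r_j,w_j$ come from the refinement in step 2, with $\Theta=\infty$ in variant C and $\Theta=\Delta/\delta$ in variant S. Define

$$Y_t=\sum_j(\delta\theta_{t,j}w_j+r_j).$$

By Lemma 2.2, on the support of $\pi_t$ we have

$$\sum_j\theta_{t,j}G_j(a,b)_-\le\eta\big(Y_t(a)+Y_t(b)+Y_t(a)Y_t(b)/\Delta\big),\tag{3.1}$$

and in variant C the product term can be omitted.

**Lemma 3.2** *With probability at least $1-2\rho$, we have $\mathbb E_{t^*}Y_{t^*}\le C\Delta/\rho$.*

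*Proof* Both invariants imply $\mathbb ES\le2\Delta$, so $\sum_j\mathbb Er_j\le C\Delta$. Both also imply $\mathbb E\psi(S)\le6\Delta^2$. For variant S this follows from $\psi(S)\le2\Delta^2+4\Theta(S-\Delta)_+$. Superadditivity and the Cauchy–Schwarz inequality yield

$$\sum_j\mathbb Ew_j\le C\Lambda\sqrt m\,\Big(\sum_j\mathbb E\psi(|G_j|)\Big)^{1/2}\le C\Lambda\sqrt m\,\Delta.$$

Let $\mathcal G_t$ be the event that $\sum_{s\le t}\theta_{s,j}\le C\Lambda^2$ for all $j$. It is determined by the history at step $t$. By Lemmas 2.3 and 3.1, it has probability at least $1-m\tau\ge1-\rho$. Moreover,

$$\frac1L\sum_{t<L}\mathbb E[1_{\mathcal G_t}Y_t]\le\frac{C\Lambda^3\delta\sqrt m}{L}\Delta+C\Delta\le C\Delta.$$

Markov's inequality completes the proof. □

**Lemma 3.3** *If $\mathbb E_{t^*}Y_{t^*}\le C\Delta/\rho$, then step 4 succeeds.*

*Proof* Write $t=t^*$, $Y=Y_t$ and $M=\sum_j\mu_{t,j}$. By (2.2),

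$$M=\tfrac12\mathbb E_tS+m\tau\le2\,\mathbb E_t\sum_j(G_j)_-+m\tau.\tag{3.2}$$

Let $\mathbb E'$ denote expectation after conditioning both instances on $\Omega'$. For nonnegative functions, $\mathbb E'\le4\mathbb E_t$.

*Variant C.* Put $g_j=(-G_j-\tau)_+$, $g=\sum_jg_j$ and $W=\sum_jg_j/\theta_{t,j}$, with $0/0=0$. Then $\mathbb E_tW\le M$. The Cauchy–Schwarz inequality and (3.1) give

$$g(a,b)^2\le\eta\,(Y(a)+Y(b))\,W(a,b).\tag{3.3}$$

Hence (3.2) implies $M\le2\sqrt{2\eta M\,\mathbb E_tY}+3m\tau$, and so

$$M\le8\eta\,\mathbb E_tY+6m\tau\le\Delta.$$

Take $\Omega'=\{Y\le C\Delta/\rho^2\}$, which has mass at least $1-\rho$. By (3.3), $\mathbb E'g^2\le C\eta\Delta^2/\rho^2$. Now (2.2) gives

$$\sqrt{\mathbb E'S^2}\le4\sqrt{\mathbb E'g^2}+4m\tau\le\Delta/2.$$

*Variant S.* Let $W$ and $R$ be the sums, over the blocks that are not stale, of the functions $D$ and $r$ from their latest refinements. These blocks contribute at most $\eta(\delta W(a,b)+R(a)+R(b))$ to $\sum_j(G_j)_-$, and $\mathbb E_tW+\mathbb E_tR\le\Lambda^3M$. By (3.1) and (3.2),

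$$M\le C\eta\Delta/\rho^2+4\eta\Lambda^3M+m\tau,$$

so $M\le\Delta$. Take $\Omega'=\{Y\le C\Delta/\rho^2,\ R\le\Lambda^3\Delta/\rho\}$, which has mass at least $1-2\rho$. For $a,b\in\Omega'$ in the support of $\pi_t$,

$$S(a,b)\le C\eta(\rho^{-4}+\Lambda^3\rho^{-1})\Delta+2\eta\delta\,(W(a,b)+W(b,a)).$$

The first term is at most $\Delta/2$. Therefore $\mathbb E'(S-\Delta/2)_+\le16\eta\Lambda^3\delta\Delta\le\delta\Delta/2$. □

**Theorem 3.1** *Fix $d\ge2$. For every $h$ as in (1.1), every $\epsilon\in(0,1]$ and every $\delta\in[m^{-1/2},1]$, accuracy $\epsilon$ is attained in $\widetilde O(\delta\sqrt m)$ rounds by each of the following:*

1. *a randomized protocol in which each agent sends $\widetilde O(1+\delta^{-d/2}m^{-1/2})$ bits per round;*
2. *a randomized subgradient protocol in which each agent makes $\widetilde O(\delta^{-(d-2)/2})$ evaluations and sends $\widetilde O(\delta^{-(d-2)/2})$ bits in total.*

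*Proof* First draw the instance from a known finitely supported distribution. The invariants hold initially because $S\le8m$, and there are at most $\Lambda$ phases. Given the history and the event that the instance belongs to all the sets $\Omega'$ chosen so far, its law is the current $\pi$. By Lemmas 3.1–3.3, a phase fails or discards the instance with probability at most $5\rho$. So all phases succeed with probability at least $0.95$.

At termination, (2.2) gives $\mathbb E|x^a-\bar x|^2\le\Delta/\sigma$. Apply Jensen's inequality to $h+\frac\sigma2|\cdot|^2$, and use that $f^a$ is $\sqrt m$-Lipschitz. The expected error of $\bar x$ in the regularized problem is at most

$$\sqrt{m\Delta/\sigma}\le\sqrt{200m^3\tau/\epsilon}\le\epsilon/100.$$

Regularization costs at most $\epsilon/4$. Thus $F(\bar x)\le\min F+3\epsilon/4$ with probability at least $0.9$.

In variant S each block is refined $O(\Lambda^2)$ times, and there are $O(\Lambda^3L)$ rounds. In variant C an agent carries out step 2 locally and spreads its $\widetilde O(\delta^{-(d-2)/2})$ bits over $L$ rounds. This gives the stated costs.

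It remains to remove the distribution. The function $h$ is bounded below and has bounded domain. Hence there is a finite set $X\subset\operatorname{dom}h$ such that every $x\in\operatorname{dom}h$ has some $x'\in X$ with $\sum_j|x_j-x_j'|\le\epsilon/8$ and $h(x')\le h(x)+\epsilon/8$. Round the output to $X$.

Given the history, a message depends on $f_j$ only through its rounded answers on the net and the set of cuts below it. These data take finitely many values. So, for each variant, there are finitely many deterministic protocols of this form with the stated costs and outputs in $X$. The instances produce finitely many patterns of success and failure on these protocols. Von Neumann's minimax theorem now gives a mixture that succeeds on every instance with probability at least $0.9$. □

**Remark 3.1** For $d\le2$, take $\delta=m^{-1/2}$ in part 2. Then $\widetilde O(1)$ subgradients of $f$ suffice, for every coupling $h$.

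## 4 Lower bounds

The hard instances hide a chain of keys, as in pointer chasing [11]. The difficulty is that a method may mix many wrong chains, and such mixtures must remain suboptimal. We ensure this with a hierarchy of codes in the spirit of tree codes [14]. Keys are hidden by coset coding [12] and analyzed by a Fourier argument of the kind used in [6].

Notation in this section is independent of Sects. 2 and 3. Fix $d\ge3$ and $\zeta>0$, let $m$ be large, and suppose that $B\ge1$ and

$$L_0:=m^{1/2-\zeta}B^{-2/(d-2)}\ge1.$$

Put $R=\lceil1/\zeta\rceil$, $n=\lceil\log^3m\rceil$ and $r=\lceil3\log_2m\rceil$. Let $q,Q,k$ be the least powers of two with

$$q\ge\max\{2,L_0^{1/R}\},\qquad Q\ge2^{136}(B+2\log_2m),\qquad k\ge256qn^R/\alpha,$$

where $\alpha=c_dQ^{-2/(d-2)}$ and $c_d>0$ is small. Set $L=q^R\ge L_0$. Since $q\le2m^{\zeta/2}$ and $L\le2^RL_0$, we have $Lk\le\sqrt m$ for large $m$. Also $\log Q=O(\log m)$.

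### 4.1 The hard instances

**Block functions.** A packing of the sphere $S^{d-2}$ gives unit vectors $v_{s,b}\in\mathbb R^{d-1}$, for $1\le s\le Q$ and $b\in\{0,1\}$, such that $\langle v_{s,0},v_{s,1}\rangle=1-\alpha$ and all other distinct pairs have inner product at most $1-\alpha$. Put

$$z_{s,b}=(1,v_{s,b}),\qquad\ell_{s,b}(t,u)=\tfrac12\big(\langle v_{s,1-b},u\rangle-(1-\alpha)t\big).$$

Then

$$\ell_{s,b}(z_{s,b})=0,\qquad\ell_{s,b}(z_{s,1-b})=\alpha/2,\qquad-1\le\ell_{s,b}(z_{s',b'})\le0\quad(s'\ne s).\tag{4.1}$$

Agent $j$ holds a table $T_j\in\{0,1\}^Q$, and its function is $f_j=\max\{0,\max_s\ell_{s,T_j(s)}\}$.

**Keys.** Let $u=\lceil\log_kQ\rceil$. A *key* $A$ is a tuple $(P_0,\dots,P_u)$ of polynomials of degree less than $r$ over $\mathbb F_k$. It has at most $n$ bits. We attach three kinds of data to it.

- For $i\in\mathbb F_k$, the *label* is $\lambda_i(A)=\sum_{v=0}^ui^{vr}P_v(i)$.
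- The *location* $s_i(A)$ is given by the first $\log_2Q$ bits of $(P_1(i),\dots,P_u(i))$.
- For $e\in\mathbb F_q$, the *$e$-th share* is the value at $e$ of the polynomial whose coefficients are the bits of $A$.

Two different keys have at most $n$ equal labels and at most $n$ equal shares. For a uniform key, the pairs $(\lambda_i,s_i)$ are uniform and $r$-wise independent.

A Hamming ball of radius $k/16$ in $\mathbb F_2^k$ has at most $2^{3k/8}$ points. A random choice therefore gives a subspace $\mathcal C$ of dimension $k/2$ such that every nonzero word of $\mathcal C^\perp$ has weight greater than $k/16$. A greedy choice then gives $2^{k/8}\ge2^n$ cosets of $\mathcal C$ at mutual distance greater than $k/16$. Assign a different one, $\mathcal C_A$, to each key $A$.

**Paths.** Fix a key $A_0$. A *path* $\omega$ consists of keys $A_1,\dots,A_L$ and words $c_t\in\mathcal C_{A_t}$.

An interval of *level* $v\in\{0,\dots,R\}$ is a set of integers $(a,a+q^v]\subset(0,L]$ with $q^v\mid a$. Its *entry key* is $A_a$. For $v\ge1$, index its $q$ subintervals of level $v-1$ by $\mathbb F_q$. The *address* of $t$ is a vector in $\mathbb F_q^R$. Its $v$-th coordinate is the $e$-th share of the entry key of the level-$v$ interval containing $t$, where $e$ indexes the subinterval containing $t$. The address depends only on $A_0,\dots,A_{t-1}$.

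Index $L^2k^2\le m$ blocks by tuples $(t,\text{address},i,\text{label})$, and call $t$ the *layer*. The remaining blocks have $f_j=0$. For each $t$ and $i$, the path *occupies* the table entry $s_i(A_{t-1})$ of the block

$$j=(t,\ \text{address of }t,\ i,\ \lambda_i(A_{t-1})).$$

On this block put $x_j^\omega=z_{s,b}$ and $\ell_j^\omega=\ell_{s,b}$, where $s=s_i(A_{t-1})$ and $b=c_t(i)$. On all other blocks both are zero. Write $\ell^\omega(x)=\sum_j\ell_j^\omega(x_j)$.

**Lemma 4.1** *For any two paths, $\ell^\omega(x^{\omega'})\ge0$. If $A_L\ne A_L'$, then $\ell^\omega(x^{\omega'})\ge6$.*

*Proof* Let $\Gamma(I)$ be the contribution of the layers in an interval $I$. Call an interval of level $v$ *matched* if the two addresses agree in coordinates $v+1,\dots,R$. These coordinates are constant on it. An unmatched interval contributes zero. Put

$$\gamma_v=\alpha k/32-q(n+\dots+n^v),$$

so that $\gamma_v\ge6$ for $v\le R$. We prove two claims for matched intervals by induction on $v$:

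(i) $\Gamma(I)\ge-n^{v+1}$.

(ii) If the entry keys agree, then $\Gamma(I)\ge0$. If in addition $A_t\ne A_t'$ for some $t\in I$, then $\Gamma(I)\ge\gamma_v$.

Let $v=0$. If the entry keys differ, the paths share at most $n$ blocks of the layer, and (4.1) gives (i). If they agree, the paths occupy the same entries. Then $\Gamma(I)$ is $\alpha/2$ times the Hamming distance between $c_t$ and $c_t'$, which gives both claims.

Let $v\ge1$. If the entry keys differ, at most $n$ subintervals are matched, which gives (i). If they agree, all subintervals are matched. When no key in $I$ differs, each subinterval contributes a nonnegative amount. Otherwise, the first subinterval containing a difference has equal entry keys and contributes at least $\gamma_{v-1}$. Each of the others contributes at least $-n^v$. This proves (ii), and hence (i).

Finally, apply (ii) to $(0,L]$. □

Let $\kappa=1/(kL)$, and define

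$$P=\kappa\operatorname{conv}\{x^\omega\}\subset\mathbb B^m,\qquad h(x)=\tfrac12|x|^2+\iota_P(x),\tag{4.2}$$

where $\iota_P$ is the convex indicator of $P$.

Suppose that the tables contain the words of $\omega$ in the entries it occupies. By (4.1), $f(\kappa x^\omega)=0$, so $\min F\le\kappa$. Fix for each $\hat x\in P$ a representation $\hat x=\kappa\sum p_{\omega'}x^{\omega'}$ as a convex combination. Lemma 4.1 gives

$$F(\hat x)\ge\ell^\omega(\hat x)\ge6\kappa\sum_{\omega':\,A_L'\ne A_L}p_{\omega'}.$$

If $\hat x$ has error at most $1/m\le\kappa$, then at least $2/3$ of its weight lies on paths ending in $A_L$. Thus **an accurate output determines $A_L$**.

### 4.2 The number of rounds

**Theorem 4.1** *Fix $d\ge3$ and $\zeta>0$, and let $m\ge m_0(d,\zeta)$. Let $B\ge1$ satisfy $m^{1/2-\zeta}B^{-2/(d-2)}\ge1$. For the function $h$ in (4.2), every randomized protocol of accuracy $1/m$ in which each agent sends at most $B$ bits in total needs at least*

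$$m^{1/2-\zeta}B^{-2/(d-2)}$$

*rounds.*

*Proof* Define distributions $\mathbb P_0,\dots,\mathbb P_L$ as follows. Draw the keys and tables independently and uniformly. Under $\mathbb P_t$, overwrite the occupied entries of each layer $t'\le t$ with a uniform word of $\mathcal C_{A_{t'}}$. It suffices to show that a deterministic protocol with $L-1$ rounds finds $A_L$ with probability $o(1)$ under $\mathbb P_L$.

The tables consistent with a history form a product $\prod_j\mathcal T_j$. The *bias* of an entry $(j,s)$ is the mean of $(-1)^{T(s)}$ over $T\in\mathcal T_j$. Call the entry *exposed* if its bias exceeds $2^{-64}$ in absolute value. Let $\mathcal E_t$ be the event that, after $t-1$ rounds, more than $k/32$ occupied entries of layer $t$ are exposed. Put $e_t=\mathbb P_{t-1}(\mathcal E_t)$, so that $e_1=0$.

*Step 1: comparing consecutive distributions.* Let $\mathcal V_t$ consist of all keys, the first $t-1$ rounds and, if $t<L$, the messages of layer $t+1$ in round $t$. Let $c$ be the word in the occupied entries of layer $t$. Given the keys, the density of $\mathbb P_t$ with respect to $\mathbb P_{t-1}$ is

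$$2^{k/2}1\{c\in\mathcal C_{A_t}\}=1+\sum_{w\in\mathcal C^\perp\setminus\{0\}}\pm\prod_{i:\,w_i=1}(-1)^{c(i)}.$$

Under $\mathbb P_{t-1}$, given $\mathcal V_t$, the tables of layer $t$ are independent and uniform on their sets $\mathcal T_j$. The $k$ occupied entries belong to different agents. Outside $\mathcal E_t$, each product contains at least $k/32$ unexposed entries, so its conditional mean is at most $2^{-2k}$ in absolute value. The likelihood ratio of $\mathcal V_t$ is therefore at least $1-2^{-k}$ outside $\mathcal E_t$. Hence

$$d_{\rm TV}\big(\mathbb P_t(\mathcal V_t\in\cdot),\,\mathbb P_{t-1}(\mathcal V_t\in\cdot)\big)\le e_t+2^{-k}.\tag{4.3}$$

*Step 2: the next layer is rarely exposed.* Let $t<L$ and work under $\mathbb P_{t-1}$. Fix all tables except that of one agent $j$ in layer $t+1$. The first $t$ rounds divide its possible tables into at most $2^B$ classes. By a union bound, with probability at least $1-1/m$, every $\mathcal T_j$ in this layer has density at least $2^{-B}m^{-2}$.

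For such a set, subadditivity of entropy and Pinsker's inequality bound the sum of the squared biases by $2(B+2\log_2m)$. So each of these tables has at most $Q/128$ exposed entries.

Under $\mathbb P_{t-1}$ the key $A_t$ is independent of all tables. Fix the tables and an address. By $r$-wise independence, the probability that $A_t$ selects more than $k/32$ exposed entries at that address is at most

$$\binom kr128^{-r}\Big/\binom{k/32}{r}\le2^{-r}\le m^{-3}.$$

A union bound over the $L$ addresses gives $\mathbb P_{t-1}(\mathcal E_{t+1})\le2/m$.

*Step 3: conclusion.* The event $\mathcal E_{t+1}$ is determined by $\mathcal V_t$. Thus (4.3) gives $e_{t+1}\le e_t+2^{-k}+2/m$, and so

$$e_L+2^{-k}\le L(2^{-k}+2/m)=o(1).$$

Under $\mathbb P_{L-1}$ the output is independent of $A_L$. By (4.3) with $t=L$, it identifies $A_L$ with probability $o(1)$ under $\mathbb P_L$ as well. □

Combining the two bounds gives the main result.

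**Theorem 4.2** *Fix $d\ge3$ and $0\le\beta\le(d-2)/4$, and let $\epsilon\le1/m$ with $\log(1/\epsilon)=m^{o(1)}$. For randomized protocols of accuracy $\epsilon$, in the worst case over (1.1), the optimal number of rounds is*

1. *$m^{1/2-(1+2\beta)/d+o(1)}$ with $m^{\beta+o(1)}$ bits per agent and round;*
2. *$m^{1/2-2\beta/(d-2)+o(1)}$ with $m^{\beta+o(1)}$ bits per agent in total, and also for subgradient protocols with $m^{\beta+o(1)}$ evaluations per agent in total.*

*More precisely, these exponents are attained for a suitable $m^{o(1)}$ factor in the resource bound, and no such factor permits a smaller exponent.*

*Proof* For the upper bounds, apply Theorem 3.1 with $\delta=m^{-(1+2\beta)/d}$ and $\delta=m^{-2\beta/(d-2)}$, respectively.

The lower bound for total bits is Theorem 4.1. On the hard instances, let the oracle return the first active linear piece. An exact value and subgradient are then described by $O(\log m)$ bits, which gives the lower bound for evaluations.

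Finally, suppose that $m^{\gamma+o(1)}$ rounds suffice in part 1, with $\gamma\ge0$. Each agent then sends $m^{\beta+\gamma+o(1)}$ bits in total. Theorem 4.1 gives $\gamma\ge\frac12-\frac{2(\beta+\gamma)}{d-2}$, that is, $\gamma\ge\frac12-\frac{1+2\beta}{d}$. □

**Remark 4.1** On the hard instances, scheme (1.2) is a protocol with $\beta=0$. For $d\ge3$ it therefore needs $m^{1/2-1/d-o(1)}$ iterations to reach accuracy $1/m$, however the terms $r_k$ are chosen from the observed data.

## 5 Conclusions

For blocks of fixed dimension, we determined the exponents of the trade-offs between rounds, communication and subgradient evaluations in high-accuracy randomized composite optimization. With short messages, the number of rounds is polylogarithmic for $d\le2$ and is $m^{1/2-1/d+o(1)}$ for $d\ge3$. The interior-point exponent $1/2$ can thus be improved for every fixed $d$, and it is the limit of the optimal exponents as $d$ grows.

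The proofs leave two questions. One is whether deterministic polynomial-time methods can attain these bounds. The other is whether, for every $d\ge3$, one prescribed subgradient per block and round is as powerful as a few cuts chosen by the agent.
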